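# Low-rank Tensor Regression under Unknown Design: Fast Procedures and the Computational Price of Conditioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regression on a rank-$r$ tensor in $(\mathbb R^p)^{\otimes d}$ when the law of the covariates is unknown, assuming only a condition number $\kappa$ and bounded kurtosis. We give a polynomial-time procedure that needs $m_*=\min\{\kappa rp^{d/2},p^d\}$ samples and has prediction error $\sigma^2m_*/n$, up to logarithms. We prove matching lower bounds for low-degree polynomial estimators. These results cover CP rank at every order and Tucker rank at orders two and three, with $r\le\sqrt p$ when $d=3$. In particular, for a rank-one matrix under an ill-conditioned Gaussian design, low-degree estimators need nearly $p^2$ samples, although $O(p)$ suffice statistically. For bounded $\kappa$, a one-pass, linear-time procedure handles every order and Tucker rank. For strong signals, importance sketching then attains the sharp error $(1+o(1))\sigma^2m/n$, where $m$ is the number of free parameters.

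## 1 Introduction

The entries of a tensor covariate, such as a brain image, are often strongly dependent. Low-rank regression is meant for samples much smaller than the number of entries, and in that regime the dependence cannot be estimated and removed.

Statistically, this causes no difficulty. Under any Gaussian design, rank-constrained least squares has a prediction error determined by the number of free parameters.

Computationally, it is a serious obstacle. The ISLET procedure of Zhang, Luo, Raskutti and Yuan [1] estimates an order-3 tensor from about $p^{3/2}$ isotropic Gaussian measurements. It starts by decomposing $n^{-1}\sum_i y_i\mathcal X_i$. Under a general covariance $\Sigma$, this average estimates $\Sigma\mathcal A$, which need not be close to any low-rank tensor. Remark 1 of [1] leaves open how to initialize under an unknown, unstructured design, and Remark 4 asks what sample size efficient procedures require. We answer the first question, and we answer the second for unknown designs in the low-degree model.

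### 1.1 Problem Statement

Fix $d\ge2$ and let $N=p^d$. We observe $n$ independent copies of $(\mathcal X,y)$, where
$$y=\langle\mathcal X,\mathcal A\rangle+\varepsilon,\qquad \mathcal A\in(\mathbb R^p)^{\otimes d},$$
and $\varepsilon\sim N(0,\sigma^2)$ is independent of $\mathcal X$. Put $\Sigma=\mathbb E\,\mathrm{vec}(\mathcal X)\mathrm{vec}(\mathcal X)^\top$ and $\|\mathcal B\|_\Sigma^2=\mathbb E\langle\mathcal X,\mathcal B\rangle^2$.

**Condition 1.** $\kappa^{-1}I\preceq\Sigma\preceq I$, and $\mathbb E\langle\mathcal X,\mathcal B\rangle^4\le L\|\mathcal B\|_\Sigma^4$ for every $\mathcal B$.

No independence or Kronecker structure is assumed. The moment bound holds for all Gaussian and centered log-concave designs, for rank-one Gaussian measurements, and for many heavy-tailed laws.

We write "Tucker rank $r$" for $(r,\dots,r)$. This model has $m=r^d+dr(p-r)$ free parameters.

### 1.2 Our Contributions

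First, we identify the quantity that replaces $m$ when computation is limited.

**Theorem 1 (Unknown design: informal).** Let $r\le p/2$, with $r\le\sqrt p$ if $d=3$. Suppose $\mathcal A$ has CP rank at most $r$, or $d\le3$ and $\mathcal A$ has Tucker rank at most $r$. Put
$$m_*=\min\{\kappa rp^{d/2},\,p^d\}.$$
The following hold up to polylogarithmic factors.

(a) If $n\gtrsim m_*$, a polynomial-time estimator achieves $\|\widehat{\mathcal A}-\mathcal A\|_\Sigma^2\lesssim\sigma^2m_*/n$ under every design satisfying Condition 1.

(b) Polynomial estimators of polylogarithmic degree need $n\gtrsim m_*$ at unit signal-to-noise ratio, even for Gaussian designs. For $n\ll p^d$, their worst-case risk is at least of order $\sigma^2m_*/n$.

Thus the computational gap grows linearly in $\kappa$ until low rank saves essentially no samples. This happens even for matrices, which have no such gap under isotropic design.

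Second, we give a spectral procedure that reads each observation once and runs in time $O(nN)$. For bounded $\kappa$ it needs $rp^{d/2}+r^d$ samples, up to logarithms, for every order and Tucker rank.

Third, we show that the sharp constant of [1] is attainable under every design satisfying Condition 1, provided the signal is strong enough.

Finally, we show that a polynomial gap remains for matrices when the covariance is fixed and known.

The lower bounds are unconditional theorems about polynomial estimators in the sense of [2]. For general polynomial-time algorithms they are evidence and not proof, since low-degree predictions can fail [3]. Our procedures run in polynomial time but are not themselves low-degree polynomials.

### 1.3 Related Literature

At order three, sample sizes of order $p^{3/2}$ were obtained in [1, 4, 5, 6] for designs with independent entries, and [6] gives a low-degree lower bound in that setting. For correlated Gaussian designs, the computable estimators of [7, 8] need order $rp^2$ samples. For matrices, the dependence on $\kappa$ in Theorem 1(a) is that of nuclear norm regularization [9]. Part (b) shows that low-degree estimators cannot improve it.

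Our relaxation adapts the certificate used for tensor PCA [10] and tensor completion [11]. We show that second moments suffice to control it, and combine it with the small-ball method [12]. The spectral procedure combines debiased Gram matrices [13] with Frank–Wolfe iterations [14]. The refinement iterates the regression step of [1], as in [15].

The closest lower bound is due to Hsieh and Kothari [16]. Their planted polynomial systems are essentially our hard instance with $r=1$, no noise and large $\kappa$, and they prove a testing bound near $p^d$. Negative spikes also give a quadratic gap in sparse regression [17, 18]. Conditioning causes computational barriers in proper sparse regression [19] and in robust regression [20] as well. Our lower bound concerns estimation and tracks $\kappa$, $r$ and the noise jointly. Its proof extends the spiked Wishart calculation of [21] and uses a near-orthonormality argument related to [22].

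### 1.4 Organization

Section 2 describes the procedures and Section 3 gives deterministic guarantees. Section 4 states the upper and lower bounds, and Section 5 lists what remains open. The remaining proofs are in the appendices.

## 2 Our Procedures

### 2.1 Notation and Preliminaries

We write $\mathcal M_k$ for mode-$k$ matricization and $\times_k$ for the mode product. The Hilbert–Schmidt, spectral and nuclear norms are $\|\cdot\|_{\rm HS}$, $\|\cdot\|$ and $\|\cdot\|_*$. Constants $C,c$ depend only on $d$ and $L$. Put $\Lambda=\log(8nN)$.

Let $q=p^{\lfloor d/2\rfloor}$ and $\ell=N/q^2\in\{1,p\}$. By merging modes, regard a tensor $\mathcal T$ as an $\ell\times q\times q$ array with slices $T_a\in\mathbb R^{q\times q}$. Its *square rank* is the larger of the ranks of the second and third matricizations of this array. It is at most $r$ for CP rank $r$, and at most $r^{\lfloor d/2\rfloor}$ for Tucker rank $r$. For a square rank bound $\bar r$, put
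$$\omega=(\bar r\sqrt N+\bar r^2\ell)\Lambda^2 .$$

Given a Tucker or square rank constraint, let $\mathsf H$ be the truncated higher-order SVD. It projects each constrained mode onto its leading singular vectors. If $\mathcal A$ satisfies the constraint, each of these commuting projections moves $\mathcal B$ by at most $\|\mathcal B-\mathcal A\|_{\rm HS}$. Hence
$$\|\mathsf H(\mathcal B)-\mathcal A\|_{\rm HS}^2\le4d\|\mathcal B-\mathcal A\|_{\rm HS}^2\le4d\kappa\|\mathcal B-\mathcal A\|_\Sigma^2.\tag{1}$$

The inputs to our procedures are the rank, $\kappa$, $L$, $\sigma$, a bound $\bar R\ge\|\mathcal A\|_{\rm HS}$, and a target accuracy $R>0$. Let $T=\max\{0,\lceil\log_2(\bar R/R)\rceil\}$ and $R_t=2^{T-t}R$.

The next two procedures share an outer loop. Start at $\mathcal A_0=0$. At stage $t=0,\dots,T$, compute a tensor $\mathcal B_t$ and set $\mathcal A_{t+1}=\mathsf H(\mathcal B_t)$. Return $\widehat{\mathcal A}=\mathcal B_T$.

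### 2.2 The Convex Procedure

Vectorize matrices by rows. For $Q\in\mathbb R^{q^2\times q^2}$, define the rearrangement $\mathsf R(Q)_{(j,j'),(k,k')}=Q_{(j,k),(j',k')}$. Let $\mathcal K$ consist of all $\mathcal Z$ with $\|\mathcal Z\|_{\rm HS}\le1$ for which some $Q$ and $c_1,\dots,c_\ell$ satisfy
$$\operatorname{tr}Q\le4\bar r^2,\quad\|\mathsf R(Q)\|_*\le2\bar r,\quad\sum_ac_a\le1,\quad\begin{pmatrix}c_a&\mathrm{vec}(Z_a)^\top\\ \mathrm{vec}(Z_a)&Q\end{pmatrix}\succeq0\ \ \text{for all }a.$$
This set is convex and symmetric. Write $w(\mathcal T)=\max_{\mathcal Z\in\mathcal K}\langle\mathcal T,\mathcal Z\rangle$.

The set $\mathcal K$ contains every $\mathcal Z$ of norm at most one and square rank at most $2\bar r$. Indeed, write $Z_a=PZ_aP'$ with projections $P,P'$ of rank at most $2\bar r$. Take $Q=P\otimes P'$ and $c_a=\|Z_a\|_{\rm HS}^2$, and note that $\mathsf R(Q)=\mathrm{vec}(P)\mathrm{vec}(P')^\top$.

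**Step 1 (Trimming).** Put $\mathcal X_i'=\mathcal X_i1\{\|\mathcal X_i\|_{\rm HS}^2\le4LN\}$.

**Step 2 (Localized regression).** Let $\mathcal B_t$ minimize $n^{-1}\sum_i(y_i-\langle\mathcal X_i',\mathcal B\rangle)^2$ over $\mathcal A_t+R_t\mathcal K$, to within $R_t^2\omega/n$.

Here $\mathsf H$ truncates to square rank $\bar r$. All stages use the same observations.

### 2.3 The Spectral Procedure

Here $\mathsf H$ truncates to Tucker rank $r$. At stage $t$, put
$$\eta=\frac1{64d\kappa},\quad v=(4LR_t^2+\sigma^2)^{1/2},\quad\theta=\frac{2R_t}v,\quad\delta=\frac{\eta\theta}{20d},$$
$$s=\lceil r\theta^2/\delta^2\rceil,\qquad b=\lceil C\Lambda(r\sqrt N+s^d)/\delta^2\rceil,\qquad J=\lceil\eta^{-1}\log(1/\eta)\rceil .$$
Start at $\mathcal Z_0=0$ and repeat the following for $j=0,\dots,J-1$.

**Step 1 (Residual covariances).** From $3b$ new observations form $\mathcal W_i=(y_i-\langle\mathcal X_i,\mathcal A_t+R_t\mathcal Z_j\rangle)\mathcal X_i/v$. Replace $\mathcal W_i$ by zero if $\|\mathcal W_i\|_{\rm HS}^2>N/\delta^2$. Average three groups of size $b$ to obtain $\overline{\mathcal W}_1,\overline{\mathcal W}_2,\overline{\mathcal W}_3$.

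**Step 2 (Sketching directions).** Let $P_k$ project onto the eigenvectors of the $s\wedge p$ largest eigenvalues of the symmetric part of $\mathcal M_k(\overline{\mathcal W}_1)\mathcal M_k(\overline{\mathcal W}_2)^\top$. Write $P\mathcal T=\mathcal T\times_1P_1\cdots\times_dP_d$.

**Step 3 (Update).** Put $\mathcal Z=P\overline{\mathcal W}_3/\|P\overline{\mathcal W}_3\|_{\rm HS}$, with $0/0=0$, and $\mathcal Z_{j+1}=(1-\eta)\mathcal Z_j+\eta\mathcal Z$.

The stage returns $\mathcal B_t=\mathcal A_t+R_t\mathcal Z_J$. The sketching directions need not approximate the singular subspaces of $\mathcal A$. They only have to preserve the inner product of the gradient with low-rank tensors.

### 2.4 Refinement by Importance Sketching

For $\widetilde{\mathcal A}$ of Tucker rank exactly $r$, let $\widetilde P_k$ and $\Pi_k$ project onto the column and row spaces of $\mathcal M_k(\widetilde{\mathcal A})$. The sketching space $\mathbb T(\widetilde{\mathcal A})$ of [1] has dimension $m$. It is spanned by the tensors $\mathcal B\times_1\widetilde P_1\cdots\times_d\widetilde P_d$, together with those whose $k$th matricization has the form $(I-\widetilde P_k)D\Pi_k$ for some $k$.

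Let $n_0=\lfloor n/\Lambda\rfloor$, and let $\mathsf H$ truncate to Tucker rank $r$.

**Step 1 (Initialization).** Run the convex procedure on $n_0$ observations with $R^2=C\kappa^2\sigma^2\omega/n_0$. Apply $\mathsf H$ to obtain $\widetilde{\mathcal A}$.

**Step 2 (Iteration).** Repeat $\lceil\log_2(2\Lambda)\rceil$ times: fit least squares over $\mathbb T(\widetilde{\mathcal A})$ on $n_0$ new observations, and apply $\mathsf H$ to update $\widetilde{\mathcal A}$.

**Step 3 (Final fit).** Return the least squares fit over $\mathbb T(\widetilde{\mathcal A})$ on all remaining observations.

**Computation and implementation.** The convex procedure solves $T+1$ semidefinite programs of polynomial size. A spectral iteration costs $O(bN+pN)=O(bN)$ operations. The spectral procedure therefore takes $O(nN)$ time and $O(N)$ memory.

## 3 Oracle Inequalities

Call stage $t$ *successful* if
$$\|\mathcal B_t-\mathcal A\|_\Sigma^2\le R_t^2/(16d\kappa).\tag{2}$$
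By (1), success gives $\|\mathcal A_{t+1}-\mathcal A\|_{\rm HS}\le R_{t+1}$. So it suffices to prove (2) assuming $\|\mathcal A_t-\mathcal A\|_{\rm HS}\le R_t$. Induction then gives
$$\|\widehat{\mathcal A}-\mathcal A\|_{\rm HS}^2\le\kappa\|\widehat{\mathcal A}-\mathcal A\|_\Sigma^2\le R^2/(16d).\tag{3}$$

Write $\|\mathcal B\|_n^2=n^{-1}\sum_i\langle\mathcal X_i',\mathcal B\rangle^2$.

**Proposition 1 (Convex stage).** Let $\mathcal A$ have square rank at most $\bar r$. Suppose $\xi\ge\sqrt{\omega/n}$ satisfies
$$\|\mathcal Z\|_\Sigma\le2\sqrt L(\|\mathcal Z\|_n+\xi)\ \text{ on }\mathcal K,\qquad w\Big(\frac1n\sum_i\varepsilon_i\mathcal X_i'\Big)\le\sigma\xi.\tag{4}$$
If $\|\mathcal A_t-\mathcal A\|_{\rm HS}\le R_t$, then $\|\mathcal B_t-\mathcal A\|_\Sigma^2\le40L(\sigma R_t\xi+R_t^2\xi^2)$.

*Proof.* The tensor $\mathcal A$ is feasible, so $\Delta=\mathcal B_t-\mathcal A\in2R_t\mathcal K$. Comparing objective values gives $\|\Delta\|_n^2\le4\sigma R_t\xi+R_t^2\xi^2$. The first part of (4) gives $\|\Delta\|_\Sigma^2\le8L(\|\Delta\|_n^2+4R_t^2\xi^2)$. ∎

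The next bound is a version of [1, Lemma 9]; see also [15].

**Proposition 2 (Sketching residual).** Let $\mathcal A$ and $\widetilde{\mathcal A}$ have Tucker rank at most $r$, and put $\lambda=\min_k\sigma_r(\mathcal M_k(\mathcal A))$. If $x=\|\widetilde{\mathcal A}-\mathcal A\|_{\rm HS}<\lambda$, then $\widetilde{\mathcal A}$ has Tucker rank exactly $r$, and $\mathcal A$ is within Hilbert–Schmidt distance $2^dx^2/\lambda$ of $\mathbb T(\widetilde{\mathcal A})$.

*Proof.* The rank claim follows from Weyl's inequality. Let $Q_k=I-\widetilde P_k$, and let $P_k$ project onto the column space of $A_k=\mathcal M_k(\mathcal A)$. Then $\|Q_kA_k\|_{\rm HS}\le x$, $\|A_k(I-\Pi_k)\|_{\rm HS}\le x$ and $\|Q_kP_k\|\le x/\lambda$.

Expand $\mathcal A$ using $I=\widetilde P_k+Q_k$ in every mode. The term with no $Q_k$ lies in $\mathbb T$. A term with at least two has norm at most $x^2/\lambda$. The term containing only $Q_k$ differs from $Q_kA_k\Pi_k\in\mathbb T$ by at most $\|Q_kP_kA_k(I-\Pi_k)\|_{\rm HS}\le x^2/\lambda$. ∎

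## 4 Low-rank Tensor Regression under Unknown Design

### 4.1 Upper Bounds

Theorems 2–4 assume Condition 1.

**Theorem 2 (Convex procedure).** Let $\mathcal A$ have square rank at most $\bar r$. If
$$n\ge C\kappa\omega(1+\kappa\sigma^2/R^2),$$
the convex procedure satisfies (3) with probability at least $1-1/N$.

*Proof.* See Appendix A.1. ∎

For $\sigma>0$ and $n\ge2C\kappa\omega$, the choice $R^2=2C\kappa^2\sigma^2\omega/n$ gives prediction error $O(\kappa\sigma^2\omega/n)$. For $\sigma=0$, the same sample gives any desired accuracy. Ordinary least squares has error $O(\sigma^2N/n)$ once $n\ge CN$, by Lemma 5. The better of the two gives Theorem 1(a).

**Theorem 3 (Spectral procedure).** Let $\mathcal A$ have Tucker rank at most $r$. If
$$n\ge C\kappa^{2d+4}(rp^{d/2}+r^d)\,\Lambda\,(T+1+\sigma^2/R^2),$$
the spectral procedure uses at most $n$ observations and satisfies (3) with probability at least $1-1/N$.

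*Proof.* See Appendix A.2. ∎

Neither theorem requires a lower bound on the singular values of $\mathcal A$.

**Theorem 4 (Sharp constant).** Let $\mathcal A$ have Tucker rank $r$, take $\bar r=r^{\lfloor d/2\rfloor}$, and define $\lambda$ as in Proposition 2. Suppose $\sigma>0$, $p\to\infty$, $\log n=O(\log p)$, and
$$n\ge C\kappa\omega\Lambda,\qquad\lambda^2\ge C\kappa^3\sigma^2\omega\Lambda/n .$$
With probability tending to one, the estimator of Section 2.4 satisfies
$$\|\widehat{\mathcal A}-\mathcal A\|_\Sigma^2\le(1+o(1))\,\sigma^2m/n .$$

*Proof.* See Appendix A.3. ∎

This is the constant in the minimax lower bound [1, Theorem 5] for isotropic Gaussian design.

### 4.2 Computational Lower Bounds

The following benchmark follows from standard arguments. It shows that conditioning has no statistical cost.

**Proposition 3.** Let the design be $N(0,\Sigma)$ for any $\Sigma\succeq0$, let $\mathcal A$ have Tucker rank at most $r$, and let $n\ge Cm$. With probability at least $1-Ce^{-cm}$, every tensor that minimizes the residual sum of squares over this rank class to within $\sigma^2$ has prediction error at most $C\sigma^2m/n$.

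*Proof.* See Appendix A.4. ∎

The hard instance places the signal in the directions of smallest design variance. Draw independent, uniformly distributed $p\times r$ matrices $U_1,\dots,U_d$ with orthonormal columns. Let $a_j$ be the outer product of their $j$th columns. For $\tau>0$, put
$$\Sigma=I-(1-\kappa^{-1})\sum_{j\le r}a_ja_j^\top,\qquad\mathcal X\sim N(0,\Sigma),\qquad\mathcal A=\tau\sqrt\kappa\sum_{j\le r}a_j.\tag{5}$$
Condition 1 holds with $L=3$. The tensor $\mathcal A$ has CP and Tucker rank $r$, and $\|\mathcal A\|_\Sigma^2=\|\mathcal A\|_{\rm HS}^2/\kappa=r\tau^2$.

**Theorem 5 (Unknown covariance).** Let $r\le p/2$, $\kappa\ge1$, $\sigma\ge0$ and $D\ge2$. Observe $n'\ge n$ covariates from (5), of which $n$ have responses. Suppose
$$n'\le\frac{c\,p^d}{D^{d+2}},\qquad n\le c\,\kappa\Big(1+\frac{\sigma^2}{\tau^2}\Big)\frac{p^{d/2}}{D^{d/2+2}}.$$
Then every $\widehat{\mathcal A}$ whose entries are polynomials of degree at most $D$ in the data satisfies
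$$\mathbb E\|\widehat{\mathcal A}-\mathcal A\|_{\rm HS}^2\ge0.99\|\mathcal A\|_{\rm HS}^2,\qquad\mathbb E\|\widehat{\mathcal A}-\mathcal A\|_\Sigma^2\ge0.99\|\mathcal A\|_\Sigma^2 .$$

*Proof.* See Appendix A.5. ∎

Taking $r\tau^2=\sigma^2$ gives the sample size claim in Theorem 1(b). Taking $\tau^2=c\kappa\sigma^2p^{d/2}/(nD^{d/2+2})$ gives the risk claim. The estimator need not have low rank, and nearly $p^d$ additional unlabeled covariates do not help it.

In (5), knowing $\Sigma$ would reveal the span of the $a_j$. The next result shows that some polynomial gap survives even when $\Sigma$ is known.

**Theorem 6 (Known covariance).** Let $d=2$ and $\sigma=1$. For infinitely many $p$, there are a fixed $\Sigma\succeq0$ and a prior on rank-one matrices with $\|\mathcal A\|_\Sigma=1$ such that the following holds under the design $N(0,\Sigma)$. Every estimator that is a polynomial of degree at most $p^{1/6}$ in the responses, with coefficients depending arbitrarily on $\Sigma$ and the covariates, satisfies
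$$\mathbb E\|\widehat{\mathcal A}-\mathcal A\|_\Sigma^2\ge1-n/p^{1.004}.$$

*Proof.* See Appendix A.6. ∎

## 5 Discussion

An unknown, well-conditioned design costs only logarithmic factors in low-rank tensor regression. Poor conditioning, while statistically harmless, multiplies the sample size needed by low-degree estimators by $\kappa$, up to the ambient dimension.

Several questions remain. For Tucker rank, the bounds need not match when both $r$ and $\kappa$ grow and either $d\ge4$, or $d=3$ and $r>\sqrt p$. The factor $r$ in the sample size lower bound is proved only at bounded signal-to-noise ratio. The correct exponent for known covariance is open, as is a derivation of Theorem 1(b) for all efficient algorithms from a standard complexity assumption.

## Appendix A. Proofs

For a random matrix or tensor, $\|\cdot\|_{L^k}$ denotes the $L^k$ norm of its spectral or Hilbert–Schmidt norm, respectively. Call a random tensor *$B$-regular* if it is centered, has covariance at most $I$, and has $L^\Lambda$ norm at most $B$. We repeatedly use Markov's inequality in the form
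$$\mathbb P(|Y|>e^2\|Y\|_{L^\Lambda})\le(8nN)^{-2}.\tag{6}$$

### A.1 Proof of Theorem 2

We verify (4). Hölder's inequality and Condition 1 give $\mathbb E|\langle\mathcal X,\mathcal Z\rangle|\ge\|\mathcal Z\|_\Sigma/\sqrt L$. Trimming occurs with probability at most $1/(4L)$. By Cauchy–Schwarz,
$$\mathbb E|\langle\mathcal X',\mathcal Z\rangle|\ge\|\mathcal Z\|_\Sigma/(2\sqrt L).$$

Let $\xi_1$ be the supremum over $\mathcal K$ of $\big|n^{-1}\sum_i|\langle\mathcal X_i',\mathcal Z\rangle|-\mathbb E|\langle\mathcal X',\mathcal Z\rangle|\big|$. The first part of (4) holds whenever $\xi\ge\xi_1$. For independent random signs $\zeta_i$, symmetrization and contraction give
$$\|\xi_1\|_{L^\Lambda}\le\frac4n\Big\|w\Big(\sum_i\zeta_i\mathcal X_i'\Big)\Big\|_{L^\Lambda}.$$

Both $\zeta_i\mathcal X_i'$ and, when $\sigma>0$, $\varepsilon_i\mathcal X_i'/\sigma$ are $C\sqrt{N\Lambda}$-regular. Lemma 3 and (6) give (4) with $\xi=C\sqrt{\omega/n}$, with probability at least $1-1/N$. This event does not depend on the stage. Since $R_t\ge R$, Proposition 1 and the assumed sample size give (2) at every stage. ∎

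### A.2 Proof of Theorem 3

Fix a stage with $\|\mathcal A_t-\mathcal A\|_{\rm HS}\le R_t$. Put $\Delta=(\mathcal A-\mathcal A_t)/R_t$ and $f_j=\|\Delta-\mathcal Z_j\|_\Sigma^2$. The tensors $\Delta$ and $\mathcal Z_j$ have norm at most one, and $\Delta$ has Tucker rank at most $2r$.

Condition on the past. Before trimming, $\mathcal W_i$ has mean $\mu=(\theta/2)\Sigma(\Delta-\mathcal Z_j)$, whose norm is at most $\theta$. For every unit tensor $\mathcal U$, Cauchy–Schwarz and Condition 1 give
$$\mathbb E\langle\mathcal W_i,\mathcal U\rangle^2\le(4LR_t^2+\sigma^2)/v^2=1 .$$
Lemma 4 therefore gives $\langle\Sigma(\Delta-\mathcal Z_j),\mathcal Z-\Delta\rangle\ge-20d\delta/\theta=-\eta$. Expanding the square,
$$f_{j+1}\le f_j-2\eta(f_j-\eta)+4\eta^2=(1-2\eta)f_j+6\eta^2 .$$
Hence $f_J\le e^{-2\eta J}+3\eta\le4\eta$, which is (2).

We have $J\le C\kappa^2$, $s\le C\kappa^2r$ and $\delta^{-2}\le C\kappa^2(1+\sigma^2/R_t^2)$. Summing $3bJ$ over the stages gives the stated sample size. Lemma 4 is used at most $n$ times, so a union bound finishes the proof. ∎

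### A.3 Proof of Theorem 4

We have $m\ge p$, $\omega\ge cm\Lambda^2$, and $n_0\ge C\kappa\omega$. Lemma 5 thus holds in all $O(\log\Lambda)$ regressions with probability tending to one.

Let $x_j$ be the Hilbert–Schmidt error of $\widetilde{\mathcal A}$ after $j$ repetitions. Theorem 2 and (1) give $x_0\le R$. While $x_j<\lambda$, Proposition 2, Lemma 5 and (1) give
$$x_{j+1}\le\max\{x_j^2/\lambda',\,R'\},\qquad\lambda'=\frac\lambda{C_1\sqrt\kappa},\qquad R'=C_1\sigma\sqrt{\kappa m/n_0}.$$
For large $p$, the assumptions give $R'\le R\le\lambda'/e$. By induction, $x_j\le\max\{Re^{1-2^j},R'\}$. Since $R/R'\le C\sqrt n$, the error after Step 2 is at most $R'$.

The last regression uses $(1-o(1))n$ observations. Its approximation error $\beta\le2^dR'^2/\lambda$ satisfies
$$\frac{\beta^2}{\sigma^2m/n}\le\frac{C\kappa^2\sigma^2m\Lambda^2}{n\lambda^2}\le\frac{Cm\Lambda}{\omega}\to0 .$$
Lemma 5 gives the claim. ∎

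### A.4 Proof of Proposition 3

Tensors of Tucker rank at most $2r$ are parametrized by polynomials of degree $d+1$ in $O(m)$ variables. By Warren's bound on sign patterns, the halfspaces with these normals have VC dimension $O(m)$.

Let $S$ be the set of unit vectors $\Sigma^{1/2}\Delta/\|\Delta\|_\Sigma$, over such tensors with $\|\Delta\|_\Sigma>0$. Under $N(0,\Sigma)$, two of the halfspaces disagree with probability equal to the angle between the corresponding points of $S$, divided by $\pi$. The VC covering bound therefore gives $u$-nets of $S$ of size $(C/u)^{Cm}$. By Dudley's inequality, $S$ has Gaussian width $O(\sqrt m)$.

Gordon's inequality and Gaussian concentration (see [23] for these tools) now give, with the stated probability and uniformly in $\Delta$,
$$\sum_i\langle\mathcal X_i,\Delta\rangle^2\ge\frac n4\|\Delta\|_\Sigma^2,\qquad\sum_i\varepsilon_i\langle\mathcal X_i,\Delta\rangle\le C\sigma\sqrt{nm}\,\|\Delta\|_\Sigma.$$
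Comparing the residual sum of squares with its value at $\mathcal A$ proves the claim. ∎

### A.5 Proof of Theorem 5

We isolate one component of $\mathcal A$ and compare the resulting law with pure noise.

**Step 1 (Reduction to one component).** Condition on columns $2,\dots,r$ of every $U_k$. The factors of $a=a_1$ are then independent uniform unit vectors in spaces of dimension $p'=p-r+1\ge\max\{r,p/2\}$. Make the invertible linear change of variables
$$\widetilde{\mathcal X}=\mathcal X+(\sqrt\kappa-1)\sum_{j\ge2}\langle\mathcal X,a_j\rangle a_j,\qquad\widetilde y=\frac{y-\tau\sqrt\kappa\sum_{j\ge2}\langle\mathcal X,a_j\rangle}{\sqrt{\tau^2+\sigma^2}}.$$
It preserves degrees and does not depend on $a$.

Given $a$, the transformed data have law $N(0,I+K_a)$, with $K_a$ block diagonal. An unlabeled observation has block $-\beta aa^\top$. A labeled observation has block
$$-\beta aa^\top+\rho(ae_0^\top+e_0a^\top),\qquad\beta=1-\frac1\kappa,\quad\rho^2=\frac{\tau^2}{\kappa(\tau^2+\sigma^2)},$$
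where $e_0$ is the response coordinate. Let $\mathbb P$ be the joint law of $a$ and these data, and let $\mathbb Q=N(0,I)$.

**Step 2 (Hermite coefficients).** Let $h_\alpha$ be the orthonormal Hermite polynomials for $\mathbb Q$, and let $c_\alpha(K)$ be their means under $N(0,I+K)$. Their generating function is
$$\sum_\alpha c_\alpha(K)x^\alpha/\sqrt{\alpha!}=\exp(x^\top Kx/2).$$
So $c_\alpha$ vanishes for odd $|\alpha|$, and is otherwise a homogeneous polynomial in $K$ of degree $|\alpha|/2$.

For small $K,K'$, Gaussian integration shows that the two likelihood ratios have inner product $\det(I-KK')^{-1/2}$ in $L^2(\mathbb Q)$. Parseval's identity and homogeneity give
$$\sum_{|\alpha|=2j}c_\alpha(K)c_\alpha(K')=[z^j]\det(I-zKK')^{-1/2},$$
where $[z^j]$ extracts a coefficient. This is a polynomial identity, so it holds for all $K,K'$.

Let $a'$ be an independent copy of $a$, and put $t=\langle a,a'\rangle$. The nonzero eigenvalues of a labeled block of $K_aK_{a'}$ are the squares of those of
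$$\begin{pmatrix}-\beta t&\rho\\ \rho t&0\end{pmatrix}.$$
The latter solve $x^2+\beta tx-\rho^2t=0$, so $|x|^2\le2t^2+2\rho^2|t|$. An unlabeled block contributes $\beta^2t^2$. Thus the eigenvalues $\nu_i$ of $K_aK_{a'}$ satisfy
$$\sum_i|\nu_i|\le S:=4(n't^2+n\rho^2|t|).$$
Comparing coefficients with those of $\prod_i(1-z|\nu_i|)^{-1}$ gives
$$\Big|\sum_{|\alpha|=2j}c_\alpha(K_a)c_\alpha(K_{a'})\Big|\le S^j.\tag{7}$$

The variable $t$ is a product of $d$ independent spherical inner products. Hence $\mathbb Et=0$, $\|t\|_{L^2}=p'^{-d/2}\le1/r$, and $\|t\|_{L^k}\le(k/p')^{d/2}$ for $k\ge2$. For small enough $c$, the assumptions imply
$$\gamma:=\|S\|_{L^D}\le(20D)^{-2}.$$

**Step 3 (Comparison of second moments).** Let $f$ have degree at most $D$. Let $g$ have unit $L^2(\mathbb Q)$ norm and lie in the span of the $h_\alpha$ with $|\alpha|=2j$. Hölder's inequality and Gaussian hypercontractivity give
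$$|\mathbb E_{\mathbb Q}f^2g|\le\|f\|_{L^{2+2/D}}^2\|g\|_{L^{D+1}}\le(1+2/D)^DD^j\,\mathbb E_{\mathbb Q}f^2\le e^2D^j\,\mathbb E_{\mathbb Q}f^2 .$$
Averaging (7) gives $\sum_{|\alpha|=2j}(\mathbb E_{\mathbb P}h_\alpha)^2\le\gamma^j$ for $j\le D$. Expanding $f^2$ in Hermite polynomials,
$$|\mathbb E_{\mathbb P}f^2-\mathbb E_{\mathbb Q}f^2|\le e^2\sum_{j=1}^D(D\sqrt\gamma)^j\,\mathbb E_{\mathbb Q}f^2\le\tfrac12\mathbb E_{\mathbb Q}f^2.$$
Applying this to each entry gives $\mathbb E_{\mathbb Q}\|\widehat{\mathcal A}\|_{\rm HS}^2\le2\,\mathbb E_{\mathbb P}\|\widehat{\mathcal A}\|_{\rm HS}^2$.

**Step 4 (Correlation with the signal).** Write $\widehat{\mathcal A}=\sum_{|\alpha|\le D}\widehat{\mathcal A}_\alpha h_\alpha$. Then $\mathbb E_{\mathbb P}\langle\widehat{\mathcal A},a\rangle=\sum_\alpha\langle\widehat{\mathcal A}_\alpha,\mathbb E[c_\alpha(K_a)a]\rangle$. By (7), $\mathbb Et=0$ and Cauchy–Schwarz,
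$$\sum_{|\alpha|\le D}\|\mathbb E[c_\alpha(K_a)a]\|_{\rm HS}^2\le\sum_{1\le j\le D/2}\mathbb E\big(|t|S^j\big)\le2\gamma/r .$$
Together with Step 3, this gives
$$(\mathbb E_{\mathbb P}\langle\widehat{\mathcal A},a\rangle)^2\le(4\gamma/r)\,\mathbb E_{\mathbb P}\|\widehat{\mathcal A}\|_{\rm HS}^2 .$$
By Jensen's inequality, the bound survives removal of the conditioning. By symmetry, it holds for every $a_j$. Summing over $j$,
$$|\mathbb E\langle\widehat{\mathcal A},\mathcal A\rangle|\le2\sqrt\gamma\,\|\mathcal A\|_{\rm HS}\big(\mathbb E\|\widehat{\mathcal A}\|_{\rm HS}^2\big)^{1/2}.$$
Completing the square yields $\mathbb E\|\widehat{\mathcal A}-\mathcal A\|_{\rm HS}^2\ge(1-4\gamma)\|\mathcal A\|_{\rm HS}^2$. Dividing by $\kappa$ and using $\Sigma\succeq I/\kappa$ gives the prediction bound. ∎

### A.6 Proof of Theorem 6

We construct a sign vector with a high order of independence that is a linear image of a small rank-one matrix. The construction combines a Tanner-type graph code, the polynomial approximation of parity used by Alman and Williams [24], and the low-rank encoding of sparse errors due to Jain, Lin and Sahai [25].

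**Step 1 (A sign vector).** Let $b$ be a large multiple of $1000$, and put $H=2^b$ and $V=H^4$. Join two sets of $V$ vertices by $H$ independent uniform perfect matchings, labeled by $\alpha\in\{0,1\}^b$. There are $M=H^5$ edges.

For $k\le H$, the probability that some $k$ vertices span at least $2k$ edges is at most
$$\binom{2V}k\binom{kH}{2k}(2k/V)^{2k}\le(2e^3/H)^k .$$
These bounds sum to less than one, so we may fix a graph with no such vertex set. Every nonempty set of at most $H$ edges then has a vertex meeting exactly one, two or three of its edges.

Give each vertex $i$ an independent function $f_i(\alpha)=\pm(-1)^{\langle x_i,\alpha\rangle}$, with a uniform sign and a uniform $x_i\in\{0,1\}^b$. For an edge $e=(i,j)$ with label $\alpha$, put $\vartheta_e=f_i(\alpha)f_j(\alpha)$. A product of $f_i$ at one, two or three distinct labels has mean zero. Hence any $H$ coordinates of $\vartheta$ are independent uniform signs.

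**Step 2 (Rank-one representation).** Let $|x|$ be the Hamming weight of $x$, and put $E_x=\{\alpha:|\langle x,\alpha\rangle-|x|/2|>b/8\}$. Hoeffding's inequality gives $|E_x|/H\le2e^{-b/32}\le H^{-0.044}$.

By interpolation in the integer $\langle x_i,\alpha\rangle$, the function $f_i$ agrees outside $E_{x_i}$ with a multilinear polynomial $g_i$ of degree at most $b/4$. Such a polynomial has at most $H^{0.82}$ coefficients.

Put $W=H^{0.022}$, and partition the labels uniformly at random into blocks of size $W^2$. A given block meets a given $E_x$ in at least $2b$ points with probability at most $1/(2b)!$. There are at most $H^2$ such pairs, so we may fix a partition where this never happens.

Assign each nonzero error $\vartheta_e-g_i(\alpha)g_j(\alpha)$ to one endpoint whose exceptional set contains $\alpha$. For each vertex and block, arrange the assigned errors in a $W\times W$ matrix. It has at most $2b$ nonzero entries, so it is a sum of $2b$ outer products.

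Let $u$ list the coefficients of all left-vertex polynomials and the first factors of all these outer products. Let $v$ list the right-vertex coefficients and the second factors. Both vectors have length at most
$$VH^{0.82}+4bM/W\le p:=H^{4.98}.$$
After padding with zeros, $\vartheta=\Phi(uv^\top)$ for a fixed linear map $\Phi$. Take $\mathcal A=uv^\top$ and $\Sigma=\Phi^*\Phi/M$. Then $\|\mathcal A\|_\Sigma=1$ and $M\ge p^{1.004}$.

**Step 3 (Risk).** Write $\mathcal X_i=\Phi^*z_i/\sqrt M$ with $z_i\sim N(0,I_M)$, so that $y_i=\langle z_i,\vartheta\rangle/\sqrt M+\varepsilon_i$. For fixed $(z,\varepsilon)$, the loss $\|\Phi\widehat{\mathcal A}-\vartheta\|_2^2/M$ is a polynomial in $\vartheta$ of degree at most $2p^{1/6}\le H$. Its expectation is therefore unchanged if $\vartheta$ is made uniform on $\{\pm1\}^M$.

For that prior, Pinsker's inequality, independence of the coordinates and the Gaussian channel bound give
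$$\sum_e\mathbb E\big(\mathbb E[\vartheta_e\mid y,z]\big)^2\le2I(\vartheta;y\mid z)\le n\log2 .$$
So the Bayes risk is at least $1-n/M$. ∎

## Appendix B. Technical Lemmas

The first lemma is [26, Theorem A.1], after symmetrization and Hermitian dilation.

**Lemma 1 (Matrix Rosenthal inequality).** Let $S_1,\dots,S_n$ be independent centered random matrices with dimensions at most $2nN$. Put $\mathsf v=\max\{\|\sum_i\mathbb ES_iS_i^\top\|,\|\sum_i\mathbb ES_i^\top S_i\|\}$. Then
$$\Big\|\sum_iS_i\Big\|_{L^\Lambda}\le C\sqrt{\Lambda\mathsf v}+C\Lambda\Big(\sum_i\mathbb E\|S_i\|^\Lambda\Big)^{1/\Lambda}.$$

The last factor is at most $e\max_i\|S_i\|_{L^\Lambda}$. If $S_i$ is a linear function of a centered tensor with covariance at most $I$, then $\mathsf v$ is at most its value for standard Gaussian tensors. This is because $\|S_ix\|_2^2$ and $\|S_i^\top x\|_2^2$ are positive semidefinite quadratic forms in the tensor. This comparison is why dependence between entries does no harm.

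**Lemma 2 (Bilinear sums).** Let $\mathcal T=\sum_i\mathcal W_i$ and $\mathcal T'=\sum_i\mathcal W_i'$ each have at most $n$ terms, all independent and $B$-regular. Arrange the $N$ entries of $\mathcal T$ in $q_1\times q_2$ slices and those of $\mathcal T'$ in $q_2\times q_1$ slices, where $q_1,q_2\le\sqrt N$. Then $F(\mathcal T,\mathcal T')=\sum_aT_a\otimes T_a'$ satisfies
$$\|F(\mathcal T,\mathcal T')\|_{L^\Lambda}\le C(\Lambda n\sqrt N+\Lambda^2B^2).$$

*Proof.* Given $\mathcal T'$, the sum $\sum_iF(\mathcal W_i,\mathcal T')$ has variance parameter at most $n\nu^2$, where
$$\nu^2=\max\Big\{q_2\Big\|\sum_aT_a'T_a'^\top\Big\|,\ q_1\Big\|\sum_aT_a'^\top T_a'\Big\|\Big\}.$$
The two norms are the squared spectral norms of matricizations of $\mathcal T'$ with $q_2$ and $q_1$ rows. These have variance parameters at most $nN/q_2$ and $nN/q_1$. Lemma 1 gives
$$\|\nu\|_{L^\Lambda}\le C\sqrt{\Lambda nN}+C\Lambda N^{1/4}B .$$

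Given $\mathcal W_i$, the sum $\sum_jF(\mathcal W_i,\mathcal W_j')$ has variance parameter at most $n\sqrt N\|\mathcal W_i\|_{\rm HS}^2$. Also $\|F(\mathcal W,\mathcal W')\|\le\|\mathcal W\|_{\rm HS}\|\mathcal W'\|_{\rm HS}$. Hence
$$\|F(\mathcal W_i,\mathcal T')\|_{L^\Lambda}\le C\sqrt{\Lambda n}\,N^{1/4}B+C\Lambda B^2 .$$

Now apply Lemma 1 conditionally on $\mathcal T'$ and take $L^\Lambda$ norms. The result is at most a constant times
$$\Lambda n\sqrt N+\Lambda^{3/2}\sqrt n\,N^{1/4}B+\Lambda^2B^2.$$
The middle term is the geometric mean of the other two. ∎

**Lemma 3 (Width of the relaxation).** Let $\mathcal W_1,\dots,\mathcal W_n$ be independent and $B$-regular, with $B^2\le CN\Lambda$ and $n\ge\omega$. Then $\|w(\sum_i\mathcal W_i)\|_{L^\Lambda}\le C\sqrt{n\omega}$.

*Proof.* Put $G(\mathcal T,\mathcal T')=\sum_a\mathrm{vec}(T_a)\mathrm{vec}(T_a')^\top$, so that $\mathsf R(G)=F$. The semidefinite constraints give $\langle T_a,Z_a\rangle^2\le c_a\,\mathrm{vec}(T_a)^\top Q\,\mathrm{vec}(T_a)$. By Cauchy–Schwarz, $\langle\mathcal T,\mathcal Z\rangle^2\le\langle G(\mathcal T,\mathcal T),Q\rangle$. Since $\mathsf R$ preserves inner products,
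$$w\Big(\sum_i\mathcal W_i\Big)^2\le4\bar r^2\Big\|\sum_iG(\mathcal W_i,\mathcal W_i)\Big\|+2\bar r\Big\|\sum_{i\ne j}F(\mathcal W_i,\mathcal W_j)\Big\|.$$

The first sum is $YY^\top$, where the $q^2\times n\ell$ matrix $Y$ has all the vectorized slices as its columns. Lemma 1 gives $\|Y\|_{L^\Lambda}^2\le C\Lambda(n\ell+N)+C\Lambda^2B^2$.

The second sum equals $4\,\mathbb E_IF(\sum_{i\in I}\mathcal W_i,\sum_{j\notin I}\mathcal W_j)$, where $I$ is a uniformly random subset of indices. Lemma 2 applies for each $I$. Altogether,
$$\Big\|w\Big(\sum_i\mathcal W_i\Big)\Big\|_{L^\Lambda}^2\le C\big(\bar r^2\ell n\Lambda+\bar rn\sqrt N\Lambda+\bar r^2N\Lambda^3\big)\le C(n\omega+\omega^2).$$
The claim follows from $n\ge\omega$. ∎

**Lemma 4 (One spectral iteration).** In Section 2.3, suppose the untrimmed $\mathcal W_i$ are i.i.d., with second moment matrix at most $I$ and mean $\mu$ satisfying $\|\mu\|_{\rm HS}\le\theta$. With probability at least $1-1/(nN)$,
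$$\langle\mu,\mathcal Z-\Delta\rangle\ge-10d\delta$$
for every $\Delta$ of Tucker rank at most $2r$ and norm at most one.

*Proof.* Trimming has probability at most $\delta^2$. By Cauchy–Schwarz, the trimmed mean $\mu'$ satisfies $\|\mu'-\mu\|_{\rm HS}\le\delta$, so $\|\mu'\|_{\rm HS}\le2\theta$. The centered trimmed tensors are $(2\sqrt N/\delta)$-regular. Put $\mathcal E_j=\overline{\mathcal W}_j-\mu'$ and $\gamma=\delta/\sqrt r$.

Fix $k$, put $M=\mathcal M_k(\mu')$, and let the at most $p$ columns of $O$ be an orthonormal basis of the row space of $M$. Lemma 1, Lemma 2 with $(q_1,q_2)=(p,1)$, and the choice of $b$ give
$$\|\mathcal M_k(\mathcal E_j)O\|\le\gamma\ \ (j=1,2),\qquad\|\mathcal M_k(\mathcal E_1)\mathcal M_k(\mathcal E_2)^\top\|\le\gamma^2,\qquad\|P\mathcal E_3\|_{\rm HS}\le\delta .$$
The variance parameters for the first and last bounds are at most $p/b$ and $s^d/b$, since $P$ is independent of $\mathcal E_3$. By (6), these $3d+1$ events hold together with the stated probability.

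Let $S$ be the symmetric matrix in Step 2. For every unit vector $x$,
$$\big|x^\top Sx-\|M^\top x\|_2^2\big|\le2\gamma\|M^\top x\|_2+\gamma^2\le\tfrac12\|M^\top x\|_2^2+3\gamma^2 .$$
If $s<p$, then $\lambda_{s+1}(MM^\top)\le4\theta^2/s\le4\gamma^2$, so $\lambda_{s+1}(S)\le9\gamma^2$. Applying the display on the kernel of $P_k$ gives $\|(I-P_k)M\|\le5\gamma$. This bound is trivial if $s\ge p$.

Since $\|\mathcal M_k(\Delta)\|_*\le\sqrt{2r}$, telescoping over the modes gives $|\langle\mu'-P\mu',\Delta\rangle|\le8d\delta$. Therefore
$$\langle\mu',\mathcal Z\rangle\ge\|P\mu'\|_{\rm HS}-2\delta\ge\langle\mu',\Delta\rangle-(8d+2)\delta .$$
Replacing $\mu'$ by $\mu$ costs at most $2\delta$. ∎

**Lemma 5 (Least squares on a subspace).** Assume Condition 1. Let $\mathbb T$ be a fixed subspace of dimension $k$, at distance $\beta$ from $\mathcal A$ in $\|\cdot\|_\Sigma$. The least squares fit $\widehat{\mathcal B}$ over $\mathbb T$ from $n_1\ge Ck$ observations satisfies
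$$\|\widehat{\mathcal B}-\mathcal A\|_\Sigma\le\big(1+C\sqrt{k/n_1}+Ck^{-1/4}\big)\sigma\sqrt{k/n_1}+3\beta$$
with probability at least $1-2e^{-\sqrt k}-(Lk/n_1)1\{\beta>0\}$.

*Proof.* Let $z_i\in\mathbb R^k$ be the inner products of $\mathcal X_i$ with a $\Sigma$-orthonormal basis of $\mathbb T$. These vectors are isotropic, with fourth moments at most $L$ in every direction. For such vectors, Oliveira's theorem [27] gives $n_1^{-1}\sum_iz_iz_i^\top\succeq(1-C\sqrt{k/n_1})I$ with probability at least $1-e^{-k}$.

Given the design, the noise contribution to $\widehat{\mathcal B}$ is Gaussian. A $\chi^2_k$ tail bound controls it by the first term of the claim, with probability at least $1-e^{-\sqrt k}$.

Let $\mathcal A'$ be the $\Sigma$-orthogonal projection of $\mathcal A$ onto $\mathbb T$, and put $u_i=\langle\mathcal X_i,\mathcal A-\mathcal A'\rangle$. Then $\mathbb Eu_iz_i=0$ and $\mathbb E\|u_iz_i\|_2^2\le Lk\beta^2$. By Markov's inequality, $\|n_1^{-1}\sum_iu_iz_i\|_2\le\beta$ except with probability $(Lk/n_1)1\{\beta>0\}$. This contributes at most $2\beta$ to the error, and $\mathcal A-\mathcal A'$ contributes $\beta$. ∎
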